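\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\IND}{\mathbb{I}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Rates of Partitioning Classification\\
from Observable and from Privatised Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Cs\'aji, Gy\"orfi, Tam\'as and Walk on the convergence rate of partitioning classification without the strong density assumption. The original proof approximates the cell averages by normal variables and controls the remainder by the nonuniform Berry--Esseen theorem. Ours uses the inequality $e^{-u}\le 1-u+u^2$, Markov's inequality and Fubini's theorem. It yields a finite-sample bound with explicit constants, does not require bounded inputs, and does not truncate the margin exponents at one. A few more lines cover data privatised by Laplace noise, where one term of the known bound disappears. For $M$ classes the factor $M^2$ is reduced to $M$, provided that ties between the most probable classes are treated appropriately. An example shows that some such provision is necessary.
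\end{abstract}

\section{Introduction}

A basic question of statistical learning is how fast the error probability of a classifier approaches the Bayes error \citep{DeGyLu96}. The partitioning rule, which takes a majority vote in each cell of a grid, is among the simplest classifiers for which this can be asked. It is also suited to {\em local differential privacy} (LDP), since the data holders can perturb their own votes before sending them \citep{BeBu19}.

Under a {\em Lipschitz} and a {\em margin} condition, \citet{KoKr07} obtained two rates for this rule. The faster one matches the minimax lower bound of \citet{AuTs07}, but it needs the {\em strong density assumption} (SDA), which excludes cells of small positive probability. \citet{CGTW} replaced the SDA by a {\em combined margin and density condition}. Their main result (Theorem 2.2 there) bounds the excess risk in terms of the margin exponent, the exponent of the new condition, and the dimension of the continuous part of the input. They also gave privatised and multi-class versions.

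To our knowledge, theirs is the only proof of that theorem so far. It replaces each cell average by a normal variable, applies a Gaussian tail estimate, splits the resulting sum into three parts, and evaluates two Stieltjes integrals. The normal approximation is then justified by the nonuniform Berry--Esseen theorem, a third moment estimate and a count of the cells. For Voronoi partitions with $k$ cells, \citet{GyKrWa26} recently handled the estimation error by Chebyshev's inequality. That argument is short, but its bound, of order $\sqrt{k/n}$, does not improve with the margin exponent.

We show that no normal approximation is needed. A wrong vote in a cell of probability $p$ only requires us to control a deviation of size at most $p$, and $p$ also bounds the variance of a single vote. In this range Chernoff's method gives a Gaussian-type bound {\em with no remainder}, however small $p$ is. Writing this bound as the tail probability of one auxiliary variable, we integrate it in a single step. The complete proof is Appendix~\ref{app:main}.

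The tools are classical. The moment generating function estimate is the usual one behind the inequalities of Bernstein and of \citet{Ch52}. Integrating a pointwise exponential bound against the margin condition is the scheme of \citet{AuTs07}, who do it by dyadic peeling. \citet{BeBu19} followed this scheme under the SDA, using the moment generating function of the Laplace law as we do. Our integration step is the layer cake formula; \citet{GyKrWa26} use a similar device for their approximation error. The remark that atoms lie in cells of large probability is from \citet{CGTW}. Our contribution is to combine these tools so that they fit the combined margin and density condition directly.

Section~\ref{sec:observable} treats observable data and Section~\ref{sec:private} privatised data, in each case first for two classes and then for several. Section~\ref{sec:discussion} compares the outcome with the earlier results. All proofs are in the Appendix. Two examples clarify the hypotheses; the proofs of the theorems do not depend on them.

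\section{Partitioning classification from observable data}
\label{sec:observable}

Let $(X,Y)$ take values in $\R^d\times\{-1,1\}$, let $\mu$ be the law of $X$, and let $m(x)=\E[Y\mid X=x]\in[-1,1]$. The error probability $L(D)=\PROB\{D(X)\ne Y\}$ attains its minimum $L^*$ at $D^*=\sign m$, where $\sign 0=1$. Partition $\R^d$ into the translates of $(0,h]^d$ by $h\mathbb{Z}^d$, and write $A_h(x)$ for the cell containing $x$. Given independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, the {\em partitioning rule} is
\[
D_n(x)=\sign\sum_{i=1}^n Y_i\,\IND_{\{X_i\in A_h(x)\}}.
\]

We work with the {\em Lipschitz condition}
\begin{equation}\label{eq:lip}
|m(x)-m(z)|\le C\|x-z\|,\qquad x,z\in\R^d,
\end{equation}
and the {\em margin condition} of \citet{MaTs99}, with $c^*,\gamma\ge0$:
\begin{equation}\label{eq:margin}
G^*(t):=\int\IND_{\{0<|m|\le t\}}\,d\mu\le c^*t^\gamma,\qquad t>0.
\end{equation}
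Since $|m|\le1$, it is equivalent to require \eqref{eq:margin} only for $t\le1$. For bounded $X$ and suitable $h=h_n$, these two conditions give the rate $n^{-(1+\gamma)/(3+\gamma+d)}$. This improves to $n^{-(1+\gamma)/(2+d)}$ under the SDA, that is, when every cell of positive probability has probability at least $ch^d$ \citep{KoKr07}.

Following \citet{CGTW}, suppose that $\mu=\mu_a+\mu_s$, where $\mu_a$ is absolutely continuous on a subspace of dimension $d_a\ge1$ and $\mu_s$ has a finite support $S_s$. Put
\begin{equation}\label{eq:fh}
f_h(x)=\mu_a(A_h(x))/h^{d_a},
\end{equation}
which is positive $\mu_a$-almost everywhere. The {\em combined margin and density condition} holds at $h$, with $c_1>0$ and $\gamma_1\ge0$, if
\begin{equation}\label{eq:comb}
G_h(t):=\int\IND_{\{0<\sqrt{f_h}\,|m|\le t\}}\frac{d\mu_a}{\sqrt{f_h}}\le c_1t^{\gamma_1},\qquad t>0.
\end{equation}
We call $h$ {\em admissible} if $h^{d_a}\le\mu_s(\{x\})$ for every $x\in S_s$. All sufficiently small $h$ are admissible. Finally, set
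\[
\kappa_1=\min\{\gamma,\gamma_1\},\qquad K_1=(1+c^*+c_1)\,\Gamma\Big(\frac{3+\kappa_1}{2}\Big).
\]
The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:lip} and \eqref{eq:margin}. For every $n\ge1$ and every admissible $h$ at which \eqref{eq:comb} holds,
\begin{equation}\label{eq:main}
\E\{L(D_n)\}-L^*\le c^*\big(2C\sqrt d\,h\big)^{1+\gamma}+K_1\Big(\frac{16}{nh^{d_a}}\Big)^{(1+\kappa_1)/2}.
\end{equation}
In particular, if \eqref{eq:comb} holds for all sufficiently small $h$ and $h=h_n\to0$, then
\begin{equation}\label{eq:old}
\E\{L(D_n)\}-L^*=O\big(h_n^{1+\gamma}\big)+O\big((nh_n^{d_a})^{-(1+\min\{1,\gamma,\gamma_1\})/2}\big).
\end{equation}
\end{theorem}

Statement \eqref{eq:old} is Theorem 2.2 of \citet{CGTW}, where $X$ is also assumed bounded and $(h_n)$ monotone. Our proof has two steps. First, if $|m(x)|>2C\sqrt d\,h$, then the vote at $x$ is wrong with probability at most $\exp(-n\mu(A_h(x))m(x)^2/16)$. Second, this bound is integrated, using \eqref{eq:margin} for $\mu_s$ and \eqref{eq:comb} for $\mu_a$.

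For $h_n=n^{-1/(2+d_a)}$, the bound \eqref{eq:main} is of order $n^{-(1+\kappa_1)/(2+d_a)}$. If $f_h\ge c>0$ holds $\mu_a$-almost everywhere, then $G_h(t)\le G^*(t/\sqrt c)/\sqrt c$, so one can take $\gamma_1=\gamma$. Thus the rate under the SDA is recovered for $\gamma>1$ as well.

The denominator in \eqref{eq:fh} needs a comment. \citet{CGTW} write it as the $d_a$ dimensional Lebesgue measure of the cell, and evaluate it as $h^{d_a}$ in their proofs; see their Appendices A.1 and A.2. We use the same value, for subspaces in any position. If the subspace is parallel to coordinate axes, this is the volume of its intersection with the cell. For an oblique subspace the two quantities differ, and the volume of the intersection cannot be used instead.

\begin{Example}\label{ex:oblique}
There is a distribution, with $X$ bounded and absolutely continuous on a line through the origin of $\R^2$, that has the following properties. If the denominator in \eqref{eq:fh} is replaced by the length of the intersection of the line with the cell, then \eqref{eq:lip}, \eqref{eq:margin} and \eqref{eq:comb} hold with $\gamma=\gamma_1=1$ for all $h<1/2$. Nevertheless, \eqref{eq:old} fails for $h_n=n^{-1/3}$. The construction is in Appendix~\ref{app:oblique}.
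\end{Example}

We turn to labels in $\{1,\dots,M\}$. Let $P_k(x)=\PROB\{Y=k\mid X=x\}$, and let $P_{(1)}\ge\dots\ge P_{(M)}$ be these values in decreasing order. The partitioning rule, with ties broken in any measurable way, is
\[
D_n(x)=\argmax_k\sum_{i=1}^n\IND_{\{Y_i=k,\,X_i\in A_h(x)\}}.
\]
The role of $|m|$ is taken by the smallest positive gap, as in the work of \citet{PeRi13} on bandits:
\[
g_k(x)=P_{(1)}(x)-P_k(x),\qquad \Delta(x)=\min\{g_k(x):g_k(x)>0\},
\]
with $\Delta(x)=0$ if all the gaps vanish. The next theorem is proved in Appendix~\ref{app:multi}.

\begin{theorem}\label{thm:multi}
Let $h$ be admissible. Assume that each $P_k$ satisfies \eqref{eq:lip}, and that \eqref{eq:margin} and \eqref{eq:comb} hold with $\Delta$ in place of $|m|$. Then, for every $n\ge1$,
\[
\E\{L(D_n)\}-L^*\le M\bigg[c^*\big(4C\sqrt d\,h\big)^{1+\gamma}+K_1\Big(\frac{16}{nh^{d_a}}\Big)^{(1+\kappa_1)/2}\bigg].
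\]
\end{theorem}

Theorem 2.3 of \citet{CGTW} places its conditions on $P_{(1)}-P_{(2)}$, which equals $\Delta$ wherever the most probable class is unique. When this is so $\mu$-almost everywhere, we obtain their bound with $M$ in place of $M^2$. Otherwise, conditions on $P_{(1)}-P_{(2)}$ are not sufficient.

\begin{Example}\label{ex:ties}
Let $X$ be uniform on $[0,1]$, $M=3$, and
\[
P_1(x)=P_2(x)=\frac13+\frac{x^2}{6},\qquad P_3(x)=\frac13-\frac{x^2}{3},\qquad 0\le x\le 1.
\]
Since $P_{(1)}-P_{(2)}=0$, this difference satisfies \eqref{eq:margin} and \eqref{eq:comb} with all exponents. For $h_n=n^{-1/3}$, however, the expected excess risk is at least of order $n^{-1/2}$, so it is not $O(n^{-2/3})$. See Appendix~\ref{app:ties}.
\end{Example}

\section{Partitioning classification under local differential privacy}
\label{sec:private}

We use the Laplace mechanism of \citet{BeBu19} in the form studied by \citet{CGTW}. For each cell $A$, the holder of $(X_i,Y_i)$ releases
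\[
Z_{i,A}=Y_i\,\IND_{\{X_i\in A\}}+\sigma\epsilon_{i,A}.
\]
Here $\sigma>0$, and the $\epsilon_{i,A}$ are Laplace variables with mean zero and variance one, independent of each other and of the data. The choice $\sigma=2\sqrt2/\alpha$ gives $\alpha$-LDP. The privatised rule is
\[
\widetilde D_n(x)=\sign\sum_{i=1}^nZ_{i,A_h(x)}.
\]
The {\em modified combined margin and density condition} of \citet{CGTW} holds at $h$, with $c_2>0$ and $\gamma_2\ge0$, if
\begin{equation}\label{eq:mod}
\widetilde G_h(t):=\int\IND_{\{0<f_h|m|\le t\}}\frac{d\mu_a}{f_h}\le c_2t^{\gamma_2},\qquad t>0.
\end{equation}
Put $\kappa_2=\min\{\gamma,\gamma_2\}$ and $K_2=(1+c^*+c_2)\,\Gamma((3+\kappa_2)/2)$. The proof of the next theorem is in Appendix~\ref{app:priv}.

\begin{theorem}\label{thm:priv}
Let $h$ be admissible, and assume \eqref{eq:lip}, \eqref{eq:margin}, \eqref{eq:comb} and \eqref{eq:mod}. Then, for every $n\ge1$ and $\sigma>0$,
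\[
\E\{L(\widetilde D_n)\}-L^*\le c^*\big(2C\sqrt d\,h\big)^{1+\gamma}
+K_1\Big(\frac{32}{nh^{d_a}}\Big)^{(1+\kappa_1)/2}
+K_2\Big(\frac{32\sigma^2}{nh^{2d_a}}\Big)^{(1+\kappa_2)/2}.
\]
If $\sigma\ge1$, then condition \eqref{eq:comb} and the middle term can be omitted.
\end{theorem}

This implies Theorem 3.3 of \citet{CGTW} in the same way as \eqref{eq:main} implies \eqref{eq:old}. Their fourth term, $O(\sigma/(nh^{d_a}))$, is a Berry--Esseen remainder and does not arise here. For $\sigma\ge1$ and $h=(\sigma^2/n)^{1/(2+2d_a)}\le1$, the bound is of order $(\sigma^2/n)^{(1+\kappa_2)/(2+2d_a)}$.

For $M$ classes, each class receives its own independent noise:
\[
Z_{i,A,k}=\IND_{\{Y_i=k,\,X_i\in A\}}+\sigma\epsilon_{i,A,k},\qquad
\widetilde D_n(x)=\argmax_k\sum_{i=1}^nZ_{i,A_h(x),k}.
\]

\begin{theorem}\label{thm:multipriv}
In addition to the assumptions of Theorem~\ref{thm:multi}, let \eqref{eq:mod} hold with $\Delta$ in place of $|m|$. Then, for every $n\ge1$ and $\sigma>0$,
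\[
\E\{L(\widetilde D_n)\}-L^*\le M\bigg[c^*\big(4C\sqrt d\,h\big)^{1+\gamma}
+K_1\Big(\frac{32}{nh^{d_a}}\Big)^{(1+\kappa_1)/2}
+K_2\Big(\frac{64\sigma^2}{nh^{2d_a}}\Big)^{(1+\kappa_2)/2}\bigg].
\]
\end{theorem}

The proof is in Appendix~\ref{app:multipriv}. When the most probable class is almost everywhere unique, this sharpens Theorem 3.4 of \citet{CGTW}. The distribution of Example~\ref{ex:ties} shows that ties matter in the privatised case too.

\section{Discussion}
\label{sec:discussion}

We have derived the rates of \citet{CGTW} from one Chernoff bound and one application of Fubini's theorem. Three features of their statements came from the normal approximation and disappear with it: the truncation of the exponents at one, the fourth term of the privatised bound, and the boundedness of $X$. For unbounded $X$, conditions \eqref{eq:comb} and \eqref{eq:mod} themselves supply the necessary control of the tails. In the multi-class case, comparing each wrong class directly with a best class avoids a separate decomposition lemma and saves a factor $M$.

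\begin{thebibliography}{9}

\bibitem[Audibert and Tsybakov(2007)]{AuTs07}
J.-Y. Audibert and A.~B. Tsybakov.
Fast learning rates for plug-in classifiers.
{\em Annals of Statistics}, 35:608--633, 2007.

\bibitem[Berrett and Butucea(2019)]{BeBu19}
T.~B. Berrett and C.~Butucea.
Classification under local differential privacy.
arXiv:1912.04629, 2019.

\bibitem[Chernoff(1952)]{Ch52}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
{\em Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem[Cs\'aji et~al.(2023)]{CGTW}
B.~Cs. Cs\'aji, L.~Gy\"orfi, A.~Tam\'as and H.~Walk.
On rate-optimal partitioning classification from observable and from privatised data.
arXiv:2312.14889, 2023. Numbering refers to the version accepted by {\em Transactions on Machine Learning Research}.

\bibitem[Devroye et~al.(1996)]{DeGyLu96}
L.~Devroye, L.~Gy\"orfi and G.~Lugosi.
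{\em A Probabilistic Theory of Pattern Recognition}.
Springer, 1996.

\bibitem[Gy\"orfi et~al.(2026)]{GyKrWa26}
L.~Gy\"orfi, M.~Kroll and H.~Walk.
On public and private binary classification with metric space valued predictors.
arXiv:2605.31184, 2026.

\bibitem[Kohler and Krzy\.zak(2007)]{KoKr07}
M.~Kohler and A.~Krzy\.zak.
On the rate of convergence of local averaging plug-in classification rules under a margin condition.
{\em IEEE Transactions on Information Theory}, 53:1735--1742, 2007.

\bibitem[Mammen and Tsybakov(1999)]{MaTs99}
E.~Mammen and A.~B. Tsybakov.
Smooth discrimination analysis.
{\em Annals of Statistics}, 27:1808--1829, 1999.

\bibitem[Perchet and Rigollet(2013)]{PeRi13}
V.~Perchet and P.~Rigollet.
The multi-armed bandit problem with covariates.
{\em Annals of Statistics}, 41:693--721, 2013.

\end{thebibliography}

\appendix
\section{Proofs}

Throughout, $p(x)=\mu(A_h(x))$ and $w(x)=p(x)/h^{d_a}$. When $x$ is fixed, we omit it from the notation.

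\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Put $g=|m|$ and $b=2C\sqrt d\,h$. Given $X=x$, a decision $D$ errs with probability $(1-D(x)m(x))/2$, so
\begin{equation}\label{eq:risk}
\E\{L(D_n)\}-L^*=\int g(x)\,\PROB\{D_n(x)\ne D^*(x)\}\,\mu(dx).
\end{equation}
By \eqref{eq:margin}, the set $\{g\le b\}$ contributes at most $c^*b^{1+\gamma}$.

\smallskip\noindent{\em Step 1: the error at a point.}
Fix $x$ with $g(x)>b$, and let $U_i=D^*(x)Y_i\IND_{\{X_i\in A_h(x)\}}$. If $D_n(x)\ne D^*(x)$, then $\sum_iU_i\le0$. By \eqref{eq:lip}, $D^*(x)m(z)\ge g(x)/2$ for all $z\in A_h(x)$, hence
\begin{equation}\label{eq:moments}
|U_1|\le1,\qquad \E U_1\ge pg/2,\qquad \E U_1^2\le p.
\end{equation}
Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
\begin{equation}\label{eq:mgf}
\E e^{-sU_1}\le1-spg/2+s^2p\le e^{-spg/2+s^2p},\qquad0\le s\le1.
\end{equation}
Markov's inequality with $s=g/4$ gives
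\begin{equation}\label{eq:point}
\PROB\Big\{\sum_{i=1}^nU_i\le0\Big\}\le\big(\E e^{-sU_1}\big)^n\le e^{-npg^2/16}.
\end{equation}

\smallskip\noindent{\em Step 2: integration.}
We have $w\ge1$ on $S_s$ by admissibility, and $w\ge f_h>0$ holds $\mu_a$-almost everywhere. Thus $\sqrt w\,g\le t$ implies $g\le t$ in the first case and $g\le t/\sqrt{f_h}$ in the second. Therefore, for all $t>0$,
\begin{equation}\label{eq:level}
\int g\,\IND_{\{\sqrt w\,g\le t\}}\,d\mu\le\min\{1,\;tG^*(t)+tG_h(t)\}\le(1+c^*+c_1)\,t^{1+\kappa_1}.
\end{equation}
Let $T$ be the square root of a standard exponential variable, so that $\PROB\{T\ge u\}=e^{-u^2}$ and $\E T^q=\Gamma(1+q/2)$ for $u,q\ge0$. By Fubini's theorem and \eqref{eq:level} with $t=rT$, for every $r>0$,
\begin{equation}\label{eq:int}
\int g\,e^{-wg^2/r^2}\,d\mu=\E\int g\,\IND_{\{\sqrt w\,g\le rT\}}\,d\mu\le K_1r^{1+\kappa_1}.
\end{equation}
For $r^2=16/(nh^{d_a})$ the exponential here is the one in \eqref{eq:point}. So \eqref{eq:int} bounds the contribution of $\{g>b\}$ to \eqref{eq:risk}, and \eqref{eq:main} is proved.

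If $nh_n^{d_a}\ge1$, then \eqref{eq:old} follows by lowering the exponent. Otherwise it holds because the excess risk is at most one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:multi}}\label{app:multi}

\begin{proof}
Choosing class $k$ at $x$ raises the conditional error probability above its minimum by $g_k(x)$, so
\begin{equation}\label{eq:multirisk}
\E\{L(D_n)\}-L^*=\sum_{k=1}^M\int g_k(x)\,\PROB\{D_n(x)=k\}\,\mu(dx).
\end{equation}
Fix $k$, and put $g=g_k$ and $b=4C\sqrt d\,h$. Wherever $g>0$ we have $0<\Delta\le g$. Hence $g$ inherits \eqref{eq:margin} and \eqref{eq:comb} from $\Delta$. It follows that $\{g\le b\}$ contributes at most $c^*b^{1+\gamma}$ to the $k$th term, and that \eqref{eq:level} and \eqref{eq:int} hold for $g$.

Fix $x$ with $g(x)>b$, let $l$ be a most probable class at $x$, and put
\[
U_i=\big(\IND_{\{Y_i=l\}}-\IND_{\{Y_i=k\}}\big)\IND_{\{X_i\in A_h(x)\}}.
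\]
If $D_n(x)=k$, then $\sum_iU_i\le0$. On $A_h(x)$ we have $P_l-P_k\ge g(x)-2C\sqrt d\,h\ge g(x)/2$. This gives \eqref{eq:moments}, and hence \eqref{eq:point}. Apply \eqref{eq:int} with $r^2=16/(nh^{d_a})$ and sum over $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:priv}}\label{app:priv}

\begin{proof}
Keep the notation of Appendix~\ref{app:main}. Identity \eqref{eq:risk} holds for $\widetilde D_n$, and $\{g\le b\}$ again contributes at most $c^*b^{1+\gamma}$. Fix $x$ with $g(x)>b$. A wrong decision at $x$ implies $\sum_i(U_i+N_i)\le0$, where $N_i=\sigma D^*(x)\epsilon_{i,A_h(x)}$. For the Laplace law,
\begin{equation}\label{eq:laplace}
\E e^{-sN_1}=(1-s^2\sigma^2/2)^{-1}\le1+s^2\sigma^2\le e^{s^2\sigma^2},\qquad0\le s\sigma\le1.
\end{equation}
Take $s=pg/(4(p+\sigma^2))$. Then $s\le1$, and $s\sigma\le1$ because $p\sigma\le\sqrt p\,\sigma\le p+\sigma^2$. Markov's inequality, \eqref{eq:mgf} and \eqref{eq:laplace} give
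\begin{equation}\label{eq:privpoint}
\PROB\Big\{\sum_{i=1}^n(U_i+N_i)\le0\Big\}\le\exp\Big(-\frac{np^2g^2}{16(p+\sigma^2)}\Big)
\le e^{-npg^2/32}+e^{-np^2g^2/(32\sigma^2)},
\end{equation}
where the last step uses $p+\sigma^2\le2\max\{p,\sigma^2\}$. If $\sigma\ge1$, then $p\le\sigma^2$ and the second summand alone suffices.

The first summand is integrated by \eqref{eq:int} with $r^2=32/(nh^{d_a})$. For the second, $wg\le t$ implies $g\le t$ on $S_s$, and it implies $g\le t/f_h$ at $\mu_a$-almost every point. Hence
\[
\int g\,\IND_{\{wg\le t\}}\,d\mu\le\min\{1,\;tG^*(t)+t\widetilde G_h(t)\}\le(1+c^*+c_2)\,t^{1+\kappa_2}.
\]
Setting $t=rT$ and taking expectations, we get
\begin{equation}\label{eq:privint}
\int g\,e^{-w^2g^2/r^2}\,d\mu\le K_2r^{1+\kappa_2}.
\end{equation}
It remains to choose $r^2=32\sigma^2/(nh^{2d_a})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:multipriv}}\label{app:multipriv}

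\begin{proof}
Use \eqref{eq:multirisk} for $\widetilde D_n$, with $g=g_k$, $b$, $l$ and $U_i$ as in Appendix~\ref{app:multi}. The function $g$ also inherits \eqref{eq:mod} from $\Delta$, so it satisfies both \eqref{eq:int} and \eqref{eq:privint}. Let $g(x)>b$. If $\widetilde D_n(x)=k$, then $\sum_i(U_i+N_i)\le0$, where now $N_i=\sigma(\epsilon_{i,A_h(x),l}-\epsilon_{i,A_h(x),k})$. By independence, $\E e^{-sN_1}\le e^{2s^2\sigma^2}$ for $0\le s\sigma\le1$. Thus \eqref{eq:privpoint} holds with $2\sigma^2$ in place of $\sigma^2$. Apply \eqref{eq:int} with $r^2=32/(nh^{d_a})$ and \eqref{eq:privint} with $r^2=64\sigma^2/(nh^{2d_a})$, add $c^*b^{1+\gamma}$ for the set $\{g\le b\}$, and sum over $k$.
\end{proof}

\subsection{Details of Example \ref{ex:oblique}}\label{app:oblique}

We choose a line that cuts very short segments from many cells, and put extra mass on these segments. Let
\[
q_1=2,\qquad q_{k+1}=2^{q_k^2},\qquad\theta=\sum_{k\ge1}\frac1{q_k}\in(1/2,1),\qquad\ell_k=\frac1{q_1\cdots q_{k+1}}.
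\]
For $k\ge2$, let $J_k$ be the set of positive multiples $j$ of $q_k$ with $j^3\le q_{k+1}$. For $j\in J_k$, the fractional part of $\theta j$ is $\eta=j\sum_{i>k}1/q_i\in(0,2/j^2]$. Consequently
\[
I_{k,j}=\big((j-\eta/\theta)\ell_k,\;j\ell_k\big]
\]
is exactly the set of $s$ for which $(s,\theta s)$ lies in a certain cell $A_{k,j}$ of side $\ell_k$. The interval $I_{k,j}$ has length at most $4\ell_k/j^2$ and lies in $(\ell_k,\ell_{k-1}]$, and these intervals are pairwise disjoint.

Start from Lebesgue measure on $(0,1]$, add mass $\ell_k/j^2$ uniformly on each $I_{k,j}$, and normalise. Let $S$ have the resulting law, let $X=(S,\theta S)$, and let $m(x)$ be the first coordinate of $x$, truncated to $[-1,1]$. The mass added at level $k$ is at most $\ell_k$, so the mass added to $(0,t]$ is at most $\sum_{\ell_k<t}\ell_k\le2t$. Hence $\PROB\{S\le t\}\le3t$, and the density of $S$ is at least $1/3$ on $(0,1]$. In particular, \eqref{eq:lip} and \eqref{eq:margin} hold with $\gamma=1$.

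Let $h<1/2$, and normalise $f_h$ by the length of the intersection of the line with the cell. Then $f_h\ge1/9$ on every cell of positive probability, except possibly the one containing $(1,\theta)$. The former cells contribute at most $3\,\PROB\{S\le3t\}\le27t$ to $G_h(t)$. On the exceptional cell, $m\ge1/2$ and the intersection has length at most one, so it contributes at most $\sqrt{f_h}\,\IND_{\{\sqrt{f_h}\le2t\}}\le2t$. Thus \eqref{eq:comb} holds with $\gamma_1=1$, and \eqref{eq:old} would give the rate $n^{-2/3}$.

Now take $n=\ell_k^{-3}$, so that $h_n=\ell_k$. For $j\in J_k$, the probability $p$ of $A_{k,j}$ lies between $\ell_k/(3j^2)$ and $5\ell_k/j^2$, and $j\ell_k/2\le m\le j\ell_k$ on this cell. The sum $\sum_iY_i\IND_{\{X_i\in A_{k,j}\}}$ has variance at least $np/2\ge1/(6\ell_{k-1}^2)\to\infty$. The ratio of its mean to its standard deviation is at most $\sqrt{2np}\,j\ell_k\le\sqrt{10}$. The summands are bounded, so Lindeberg's central limit theorem applies along any sequence of such cells. Hence there is a $c>0$ such that, for all large $k$ and all $j\in J_k$, the sum is negative with probability at least $c$. By \eqref{eq:risk},
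\[
n^{2/3}\big(\E\{L(D_n)\}-L^*\big)\ge\frac c6\sum_{j\in J_k}\frac1j\ge\frac{c}{6q_k}\log\frac{q_{k+1}^{1/3}}{q_k}\longrightarrow\infty.
\]

\subsection{Details of Example \ref{ex:ties}}\label{app:ties}

For observable data take $h=n^{-1/3}$ and $v=nh$. For privatised data with a fixed $\sigma$, take $h=n^{-1/4}$ and $v=n$. In both cases, the bounds stated in terms of $P_{(1)}-P_{(2)}$, with all exponents equal to one, would give an expected excess risk of $O(h^2)$.

Consider a cell contained in $(0,2\sqrt h\,]$, and let $V_1,V_2,V_3$ be the three sums that the rule compares there. The vector $(V_3-V_1,V_3-V_2)/\sqrt v$ has mean $O(nh^2/\sqrt v)=O(1)$. Its covariance matrix tends to a positive multiple of $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Lindeberg's condition holds along any sequence of such cells: for observable data the summands are bounded and $v\to\infty$, while for privatised data they have uniformly bounded third moments and $v=n$. By the central limit theorem, there is a $c>0$ such that, for large $n$ and every such cell, both coordinates are positive with probability at least $c$. On this event class $3$ is chosen. These cells cover $(0,\sqrt h\,]$, so by \eqref{eq:multirisk} the expected excess risk is at least
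\[
c\int_0^{\sqrt h}\frac{x^2}{2}\,dx=\frac c6\,h^{3/2},
\]
which is not $O(h^2)$.

\end{document}
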